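# The Price of Capture: How Many Cost Evaluations Keep an Accelerated Gradient Method in Its Basin?

Claude

*Autonomous unpublished manuscript*

## Abstract

A majorize-minimize (MM) algorithm with connected tangent majorants stays in the basin where it starts, and it never has to evaluate the cost to do so. Accelerated gradient methods are faster but carry no such guarantee. We ask how many cost evaluations are needed to have both properties.

We consider deterministic algorithms for unconstrained problems. They know the initial cost and a Lipschitz constant $L$ of the gradient, and they evaluate $N$ gradients and $V<N$ further cost values. They must stay in the initial basin for every $L$-smooth cost, convex or not. We prove that their best worst-case error, on convex costs with a minimizer at distance $R$, is of order $LR^2/(N(V+1))$. As $(V+1)/N\to0$, it equals $(1+o(1))\,a_VLR^2/(4N)$, where $a_0=1/4$ and $a_{V+1}=a_V(1-a_V)$. The order is the same if only the final output must lie in the basin. For $V=N-1$ and unrestricted dimension, the best error is exactly that of the optimized gradient method.

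## 1 Introduction

We study first-order algorithms for the problem

$$\min\ \Phi(\theta),\qquad \theta\in\mathbb R^p, \tag{1.1}$$

where $\nabla\Phi$ is $L$-Lipschitz and $\Phi$ may be non-convex.

Jacobson and Fessler [1, Theorem 5.5] proved that MM algorithms with connected tangent majorants have a *capture property*: an iterate that is well-contained in a basin confines all later iterates to that basin. They observed that this is useful in multistart and graduated non-convexity schemes, where each local search has a particular basin to explore. They also stressed that MM needs no line searches. In the simplest case MM is gradient descent with step $1/L$, whose worst-case error on convex costs is $LR^2/(4N+2)$ after $N$ steps [2]. Here $R$ is the initial distance to a minimizer.

Nesterov's method [3] and the optimized gradient method (OGM) [4] achieve $O(LR^2/N^2)$ using gradients alone. Drori [5] showed that OGM is exactly optimal, even among methods that also see cost values. In the usual theory, then, cost values do not improve the worst case. They do appear in safeguards, such as monotone variants [6], restart rules [7] and tests for non-convexity [8]. The behavior of accelerated methods near local minimizers has also been studied [9]. We know of no earlier work that counts the cost values needed to combine acceleration with capture.

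Our first contribution is a lower bound (Theorem 4.1). Consider a deterministic algorithm that uses $N$ gradients and $V$ cost values besides the initial one. If it is captured by the initial basin for every $L$-smooth cost, then on some convex cost its error is at least

$$\frac{LR^2}{4N/a_V+2},\qquad\text{where}\quad a_0=\tfrac14,\quad a_{V+1}=a_V(1-a_V). \tag{1.2}$$

The numbers $1/a_V$ are $4,\ 5.33,\ 6.56,\ 7.74,\dots$, and they grow like $V$. An $O(1/N^2)$ rate therefore requires the cost at a positive fraction of the evaluation points. A bound of the same order holds for algorithms that may search anywhere, provided their output is captured (Theorem 4.3).

Our second contribution is to attain (1.2) within a factor $1+o(1)$ as $(V+1)/N\to0$, and within a universal factor for all $V<N$ (Theorem 5.3). Thus, in the first regime, $1/a_V$ is the exact asymptotic speed-up over plain MM that $V$ cost values can buy. The rate guarantee needs convexity only on the initial basin.

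Our third contribution concerns $V=N-1$. On a convex cost, every OGM step passes a simple test based on the preceding tangent majorant. Enforcing the test gives capture on all smooth costs with no loss in the optimal rate (Theorem 6.2).

Section 2 defines the algorithms and Section 3 collects preliminaries. Sections 4, 5 and 6 contain the three contributions, and Section 7 summarizes.

## 2 Mathematical Description of Capturing Algorithms

Let $\mathcal S_L$ be the class of differentiable functions on $\mathbb R^p$ with $L$-Lipschitz gradient. Following [1, Definition 5.1], a point $\theta\in G$ is *well-contained* in $G$ if $\Phi(\theta)<\Phi(\tilde\theta)$ for every boundary point $\tilde\theta$ of $G$. A set with such a point is a *generalized basin*.

An *$(N,V)$-algorithm* is given $L$, $\theta^0$ and $\Phi(\theta^0)$. It evaluates $\nabla\Phi$ at points $\theta^0,\dots,\theta^{N-1}$, with repetitions allowed, and outputs $\theta^N$. On at most $V$ occasions it may request $\Phi$ at a point already visited. Each decision is a deterministic function of the answers received so far. We may assume $0\le V<N$. A cost value at a new point can be obtained by spending one gradient evaluation there.

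**Definition 2.1** An algorithm is *capturing* if, for every $\Phi\in\mathcal S_L$ and every generalized basin $G$ in which $\theta^0$ is well-contained, the points $\theta^1,\dots,\theta^N$ are well-contained in $G$. It is *output-capturing* if this is required only of $\theta^N$.

The *risk* of an algorithm is

$$\sup\ \frac{\Phi(\theta^N)-\Phi(\theta^*)}{L\|\theta^0-\theta^*\|^2},$$

taken over all $p$, all $\theta^0$, and all convex $\Phi\in\mathcal S_L$ with a minimizer $\theta^*\ne\theta^0$. We write $\mathcal E(N,V)$ for the infimum of the risk over capturing $(N,V)$-algorithms. Speed is thus measured on convex costs, while capture must hold whether or not the cost turns out to be convex.

Dividing $\Phi$ by $L$, **we take $L=1$ from now on.**

## 3 Mathematical Preliminaries

### 3.1 Background

Every $\Phi\in\mathcal S_1$ has the tangent majorant

$$\phi(x;\bar x)=\Phi(\bar x)+\langle\nabla\Phi(\bar x),x-\bar x\rangle+\tfrac12\|x-\bar x\|^2\ \ge\ \Phi(x).$$

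For a sequence $x_k$ with $x_0=y_0=\theta^0$, we write

$$g_k=\nabla\Phi(x_k),\quad y_{k+1}=x_k-g_k,\quad v_{k+1}=y_{k+1}-y_k,\quad \Phi_k^+=\Phi(x_k)-\tfrac12\|g_k\|^2,$$

with $v_0=0$. Completing the square gives

$$\phi(x;x_k)=\Phi_k^++\tfrac12\|x-y_{k+1}\|^2. \tag{3.1}$$

Let $\mathcal B$ be the path component of $\{\Phi\le\Phi(\theta^0)\}$ that contains $\theta^0$. We call it the *initial basin*.

### 3.2 Lemmas

**Lemma 3.1 (Safe points)**

(a) A point of $\mathcal B$ is well-contained in every generalized basin in which $\theta^0$ is well-contained. Conversely, a point lying in all such basins has cost at most $\Phi(\theta^0)$.

(b) If $x_k\in\mathcal B$ and $\phi(x_{k+1};x_k)\le\Phi(\theta^0)$, then the segment $[y_{k+1},x_{k+1}]$ lies in $\mathcal B$.

*Proof.* A path from $\theta^0$ on which $\Phi\le\Phi(\theta^0)$ cannot meet the boundary of such a basin. For the converse, take $G=\{\Phi<c\}$ with any $c>\Phi(\theta^0)$.

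For (b), the set $\{\phi(\cdot\,;x_k)\le\Phi(\theta^0)\}$ is a ball containing $x_k$, $y_{k+1}$ and $x_{k+1}$. On this ball $\Phi\le\Phi(\theta^0)$. This is the mechanism of [1, Proposition 5.4]. □

**Lemma 3.2 (The numbers $a_V$)** The sequence $a_V$ decreases, $V+4\le1/a_V\le4(V+1)$, and $Va_V\to1$. If $0=X_0<X_1<\dots<X_{k+1}$, then

$$\sum_{j=0}^k\frac{(X_{j+1}-X_j)^2}{4X_{j+1}}\ \ge\ a_kX_{k+1}. \tag{3.2}$$

Equality holds when $X_j/X_{j+1}=1-2a_{j-1}$ for $1\le j\le k$.

*Proof.* The first claims follow from $1/a_{V+1}=1/a_V+1/(1-a_V)$. The rest follows by induction from the identity

$$a_{k-1}q+\tfrac14(1-q)^2=a_k+\tfrac14(1-q-2a_{k-1})^2,$$

applied with $q=X_k/X_{k+1}$. □

The next lemma bounds a difference of costs using gradients only.

**Lemma 3.3 (Certified quadrature)** Let $\Phi\in\mathcal S_1$, let $\ell=\|x-y\|$, and put $\xi_i=y+(i/m)(x-y)$ for $0\le i\le m$. Define

$$Q=\frac1{2m}\sum_{i=1}^m\langle\nabla\Phi(\xi_{i-1})+\nabla\Phi(\xi_i),\,x-y\rangle+\frac{\ell^2}{4m}.$$

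(a) We have $\Phi(x)-\Phi(y)\le Q$.

(b) If $\Phi$ is convex on $[y,x]$ and $B=\Phi(y)-\Phi(x)-\langle\nabla\Phi(x),y-x\rangle$, then

$$Q-\big(\Phi(x)-\Phi(y)\big)\le B+\frac{\ell^2}{4m-2}.$$

*Proof.* Let $f:[0,\ell]\to\mathbb R$ be the restriction of $\Phi$ to the segment, parametrized by arc length from $y$. On each of the $m$ pieces, bound $f'$ above using the Lipschitz condition from the nearer endpoint. Integration gives (a).

In (b), $f'$ is non-decreasing. Put $c=f'(\ell)-f'(0)\in[0,\ell]$. The integral of $f'$ is at least its left Riemann sum, which is $c\ell/(2m)$ below the trapezoidal sum. Also

$$B=\int_0^\ell\big(f'(\ell)-f'(s)\big)\,ds\ge\int_0^c(c-s)\,ds=\frac{c^2}2.$$

Hence $c\ell/(2m)\le B+\ell^2/(8m^2)$. Finally, $1/(4m)+1/(8m^2)\le1/(4m-2)$. □

## 4 Lower Bounds

We combine two known devices: the sawtooth perturbations of quadrature theory [10], and a linear-then-quadratic cost of the kind used in [2]. Throughout this section $p=1$ and $\theta^0=0$. For $M>0$ let

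$$\Phi_M(\theta)=-\theta+\tfrac12\big(\max\{\theta-2M,0\}\big)^2 .$$

This cost is convex, belongs to $\mathcal S_1$, and has minimizer $2M+1$. If an algorithm run on $\Phi_M$ outputs $\theta^N\le M$, then its risk is at least

$$\frac{M+\frac12}{(2M+1)^2}=\frac1{4M+2}. \tag{4.1}$$

Suppose a finite set $\mathcal Z$ contains the endpoints of an interval $I$ and cuts it into at most $m$ pieces. A piece of length $r$ contributes $r^2/4$ to the following integral, so the Cauchy–Schwarz inequality gives

$$\int_I\operatorname{dist}(t,\mathcal Z)\,dt\ \ge\ \frac{|I|^2}{4m}. \tag{4.2}$$

**Theorem 4.1 (The price of capture)** For all $0\le V<N$,

$$\mathcal E(N,V)\ \ge\ \frac1{4N/a_V+2}.$$

*Proof.* Run a capturing algorithm on the linear cost $-\theta$. Let $\mathcal Z=\{\theta^0,\dots,\theta^N\}$ and $X=\max\mathcal Z$. We claim that $X\le N/a_V$, and may assume $X>0$.

List the points at which the cost is requested, in order of request, beginning with $0$. Let $0=X_0<\dots<X_k$ be those record values of the list that are smaller than $X$. Then $k\le V$. Put $X_{k+1}=X$.

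Fix $j\le k$. When the algorithm first selects $X_{j+1}$, every cost value it has seen belongs to a point at most $X_j$. Define

$$\psi(\theta)=\int_{X_j}^{\max\{\theta,X_j\}}\operatorname{dist}(t,\mathcal Z)\,dt .$$

The cost $-\theta+\psi(\theta)$ lies in $\mathcal S_1$. It has the same gradients as $-\theta$ on $\mathcal Z$, and the same values on $(-\infty,X_j]$. The algorithm therefore selects $X_{j+1}$ on this cost too. By Lemma 3.1(a), $\psi(X_{j+1})\le X_{j+1}$.

Let $m_j$ be the number of points of $\mathcal Z$ in $(X_j,X_{j+1}]$. Then (4.2) and (3.2) give

$$N\ge\sum_{j=0}^km_j\ge\sum_{j=0}^k\frac{(X_{j+1}-X_j)^2}{4X_{j+1}}\ge a_kX\ge a_VX .$$

This proves the claim. With $M=N/a_V$, the run on $\Phi_M$ is identical to the run on $-\theta$, and (4.1) applies. □

**Remark 4.2** With $V=0$, the theorem shows that gradient-only methods with risk $o(1/N)$ cannot be capturing for large $N$. This covers every accelerated fixed-step method and every variant of one that keeps the faster rate using deterministic tests on gradients.

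One might instead let the algorithm roam and check its answer afterwards. A single cost value shows whether the answer has lower cost than $\theta^0$. It does not show whether a ridge lies between the two points.

**Theorem 4.3 (Capture of the output alone)** Every output-capturing $(N,V)$-algorithm has risk at least

$$\frac1{32(V+1)(N+V+1)+2}.$$

*Proof.* Let $M=8(V+1)(N+V+1)$ and run the algorithm on $\Phi_M$. By (4.1) it suffices to exclude $\theta^N>M$. Suppose this occurs, and let $X=\min\{\theta^N,2M\}>M$.

The cost requests cut $[0,X]$ into at most $V+1$ intervals $I_j$. The gradient evaluations cut $I_j$ into $m_j$ pieces, with $\sum_jm_j\le N$.

Fix $j$. For $c\in I_j$, let $\mathcal Z_c$ consist of $c$, the endpoints of $I_j$, and the evaluation points in $I_j$. By continuity there is an interior point $c$ for which $\operatorname{dist}(\cdot,\mathcal Z_c)$ has equal integrals over the parts of $I_j$ to the left and right of $c$. Let $\psi$ vanish outside $I_j$, with $\psi'=\operatorname{dist}(\cdot,\mathcal Z_c)$ on the left part and $\psi'=-\operatorname{dist}(\cdot,\mathcal Z_c)$ on the right part. By (4.2),

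$$\psi(c)\ge\frac{|I_j|^2}{8(m_j+1)}.$$

Since $\Phi_M$ is linear on $[0,X]$, the cost $\Phi_M+\psi$ lies in $\mathcal S_1$. It gives the same answers as $\Phi_M$, and hence the same output. If $\psi(c)>c$, then $0$ is well-contained in $(-\infty,c)$ while the output lies outside this set. Therefore $\psi(c)\le c\le X$. It follows that

$$X^2\le(V+1)\sum_j|I_j|^2\le8X(V+1)(N+V+1)=XM,$$

which contradicts $X>M$. □

**Remark 4.4 (Why capture is anchored at $\theta^0$)** Suppose capture were required relative to every visited point, as it holds for MM iterates. On the cost $-\theta$, the points would then be non-decreasing. Adding $\frac12(\max\{\theta-\theta^k,0\})^2$ to the cost shows that $\theta^{k+1}-\theta^k\le2$. By (4.1), the risk would be at least $1/(8N+2)$ for every $V$.

## 5 Attaining the Bound with Few Cost Evaluations

We run a strongly damped Nesterov iteration and maintain an upper bound on its cost by Lemma 3.3. The true cost is requested at preset checkpoints, and whenever this bound becomes too loose to certify the next step. The rate analysis uses the following condition, which holds for every convex cost with a minimizer.

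**(C)** The initial basin $\mathcal B$ is convex, $\Phi$ is convex on $\mathcal B$, and $\Phi$ attains its minimum over $\mathcal B$ at some $\theta^*$.

We write $R=\|\theta^0-\theta^*\|$. A gradient step from $\theta^*$ stays in $\mathcal B$, so $\nabla\Phi(\theta^*)=0$. Hence $\Phi(\theta^0)-\Phi(\theta^*)\le R^2/2$.

### 5.1 The underlying iteration

Fix $0<\delta\le1/100$ and put $\alpha=\delta^3/40$. For $k\ge1$ define

$$h_k=1+(k-1)\alpha,\qquad t_k=\sum_{i=1}^kh_i,\qquad \beta_k=\frac{k\alpha}{h_k}=1-\frac{1-\alpha}{h_k},$$

with $t_0=\beta_0=0$. The iteration is

$$y_{k+1}=x_k-g_k,\qquad x_{k+1}=y_{k+1}+\beta_{k+1}v_{k+1}. \tag{5.1}$$

Momentum sequences of this form are studied in [11, 12], and the energy identity below refines an inequality in [11].

Let $H_0=\Phi(\theta^0)$ and $S_0=0$. For $k\ge1$ let

$$H_k=\phi(x_k;x_{k-1}),\qquad \kappa_k=\tfrac12(1-\beta_k^2)\|v_k\|^2,$$

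$$S_k=\big[\Phi_{k-1}^+-\Phi(y_k)\big]+\big[\Phi(y_k)-\Phi(x_k)-\langle g_k,y_k-x_k\rangle\big].$$

By (3.1), $H_k-S_k=\phi(y_k;x_k)=H_{k+1}+\kappa_{k+1}$. Thus

$$d_k:=H_{k-1}-H_k=S_{k-1}+\kappa_k. \tag{5.2}$$

The first bracket in $S_k$ is always non-negative. Under (C), so is the second whenever $[y_k,x_k]\subset\mathcal B$. Induction with Lemma 3.1(b) shows that, under (C), all iterates lie in $\mathcal B$, all $S_k\ge0$, and $H_k$ is non-increasing. The *dissipation* $e_k=\sum_{i=1}^k(\kappa_i+S_i)$ then satisfies

$$H_0-H_k\le e_k\le H_0-H_{k+1}. \tag{5.3}$$

The next lemma says that dissipation grows at most about linearly in $t_k$. It also gives the error with the constant that we need.

**Lemma 5.1 (Dissipation and error)** There is an integer $K=K(\delta)\ge1$ such that, under (C), the following hold for all $n\ge K$:

(a) $h_n\le\delta t_n$;

(b) $e_m\ge(t_m/t_n-5\delta)\,e_n$ for $0\le m\le n$;

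(c) $\Phi(x_n)-\Phi(\theta^*)\le(1+30\delta)R^2/(4t_n)$.

*Proof.* Put $h_k'=2/(1-\beta_k^2)=1/(1-\beta_k)+1/(1+\beta_k)$. This sequence increases, and

$$\|v_k\|^2\le h_k'd_k,\qquad h_k\le h_k'\le(1+2\alpha)h_k+1\le\tfrac52h_k. \tag{5.4}$$

Write $\tau=t_n$. Since $\tau$ grows quadratically in $n$ and $2\alpha<\delta^2$, we can choose $K$ so that

$$h_n'+\sum_{k=1}^n(h_k'-h_k)\le\delta^2\tau\qquad(n\ge K). \tag{5.5}$$

This includes (a).

*Step 1: a distance inequality.* Fix $u\in\mathcal B$ and define

$$F_k=H_k-\Phi(u),\quad \rho_k=\|y_k-u\|,\quad \Delta_k=\tfrac12(\rho_k^2-\rho_{k-1}^2),\quad b_k=\beta_k\|v_k\|^2,$$

with $\Delta_0=0$. Convexity gives $\phi(u;x_k)\le\Phi(u)+\frac12\|x_k-u\|^2$. Moreover,

$$\tfrac12\|x_k-u\|^2=\tfrac12\rho_k^2+\beta_k\Delta_k+\tfrac12(\beta_k+\beta_k^2)\|v_k\|^2 .$$

Together with (3.1), these yield

$$\Delta_{k+1}+F_{k+1}\le\beta_k\Delta_k+b_k+\tfrac12b_{k+1}.$$

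Define $\eta_0=0$ and $\eta_{k+1}=\beta_k\eta_k+b_k+\frac12b_{k+1}$. Since $h_{k+1}=1+\beta_kh_k$ and $F_{k+1}\le F_k$, induction gives

$$\Delta_k+h_kF_k\le\eta_k\qquad(k\ge1). \tag{5.6}$$

Multiply the recursion for $\eta_{k+1}$ by $h_{k+1}$, use $h_{k+1}\beta_k\le h_k-\frac12$ for $k\ge1$, and sum. This gives $\sum_{k=1}^n\eta_k\le4\sum_{k=1}^nh_kb_k$. By (5.4) and $kh_k\le2t_k$, we have $h_kb_k=k\alpha\|v_k\|^2\le5\alpha t_kd_k$. Therefore

$$2\sum_{k=1}^n\eta_k\le\delta^3W,\qquad\text{where }W=\sum_{k=1}^nt_kd_k. \tag{5.7}$$

*Step 2: a nearly monotone ratio.* Suppose that $F_n\ge0$ and $\rho_n^2\le TF_n$ for some $T\ge0$. Put $D_k=T+\delta\tau+\tau-t_k$. For $1\le k\le n$, the Cauchy–Schwarz inequality, (5.4) and (5.5) give

$$\rho_k^2\le\Big(\sqrt{TF_n}+\sum_{i=k+1}^n\sqrt{h_i'd_i}\Big)^2\le\Big(T+\sum_{i=k+1}^nh_i'\Big)F_k\le(D_k-h_k')F_k .$$

By (5.6) and the arithmetic-geometric mean inequality,

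$$h_kF_k-\eta_k\le-\Delta_k\le\rho_k\|v_k\|+\tfrac12\|v_k\|^2\le\tfrac12h_k'F_k+\tfrac12D_kd_k .$$

Substitute $d_k=F_{k-1}-F_k$ and $D_{k-1}=D_k+h_k$, and use $D_k\ge\delta\tau$. We obtain

$$\frac{F_{k-1}}{D_{k-1}}\ge\Big(1-\frac{h_k'-h_k}{\delta\tau}\Big)\frac{F_k}{D_k}-\frac{2\eta_k}{(\delta\tau)^2}.$$

Iterating, with (5.5) and (5.7), gives

$$\frac{F_k}{D_k}\ge(1-\delta)\frac{F_m}{D_m}-\frac{\delta W}{\tau^2}\qquad(0\le k\le m\le n). \tag{5.8}$$

*Step 3: proof of (b).* Take $u=y_n$ and $T=0$. Then $F_n\ge0$ and $W\le\tau F_0$. With $k=0$, (5.8) gives

$$F_m\le\frac{1+\delta}{1-\delta}\Big(1+\delta-\frac{t_m}\tau\Big)F_0\le\Big(1-\frac{t_m}\tau+4\delta\Big)F_0 .$$

By (5.3), $e_m\ge F_0-F_m$ and $F_0\ge e_{n-1}$. Hence $e_m\ge(t_m/t_n-4\delta)e_{n-1}$, this being trivial if the coefficient is negative. Replace $n$ by $n+1$ and use $t_n\ge(1-\delta)t_{n+1}$.

*Step 4: proof of (c).* Take $u=\theta^*$, so that all $F_k\ge0$. Summing (5.6) gives

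$$\rho_n^2+2\sum_{k=1}^nh_kF_k\le R^2+\delta^3W. \tag{5.9}$$

Summation by parts gives $W\le\sum_{k=1}^nh_kF_{k-1}\le F_0+2\sum_{k=1}^nh_kF_k$. Since $F_0\le R^2/2$, it follows from (5.9) that $W\le2R^2$.

We may assume $F_n>R^2/(4\tau)$. Take $T=\rho_n^2/F_n$. Then $D_k\le6\tau$ by (5.9), and (5.8) with $m=n$ gives

$$F_k\ge(1-\delta)F_nD_k/D_n-12\delta R^2/\tau .$$

Also,

$$2\sum_{k=1}^nh_kD_k=2\tau D_n+\tau^2-\sum_{k=1}^nh_k^2\ \ge\ 2\tau D_n+(1-\delta)\tau^2 .$$

Insert these bounds and $\rho_n^2=(D_n-\delta\tau)F_n$ into (5.9). The result is

$$(1+25\delta)R^2\ge F_n\Big[D_n-\delta\tau+2(1-\delta)\tau+\frac{(1-\delta)^2\tau^2}{D_n}\Big]\ge(4-5\delta)\tau F_n .$$

Since $\Phi(x_n)\le H_n$, this proves (c). □

### 5.2 Certifying the iterates

**Proposition 5.2** For each $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. For all $V\ge0$ and $\tau\ge1$, some capturing algorithm makes at most $V$ cost requests and at most

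$$(1+\varepsilon)a_V\tau+C\sqrt\tau$$

gradient evaluations, and under (C) its output has error at most $(1+\varepsilon)R^2/(4\tau)$.

*Proof.* We describe the algorithm for a general schedule and choose the schedule last.

*The algorithm.* A schedule consists of numbers $0=\tau_0<\tau_1<\dots<\tau_{J+1}=\tau$ and positive integers $w_1,\dots,w_J$. We require $\sum_jw_j\le V$ and $q_j:=\tau_j/\tau_{j+1}\ge\frac12$ for $j\ge1$. Put

$$\sigma_0=1,\qquad \sigma_j=1-(q_j-6\delta)^{1/w_j}\quad(1\le j\le J).$$

Let $k_0=0$. For $j\ge1$, let $k_j$ be the least $k\ge K$ with $t_k\ge\tau_j$. Put $n=k_{J+1}$. *Stage $j$* consists of the iterations $k_j<k\le k_{j+1}$, and may be empty if $j\ge1$.

Evaluate $g_0$ and set $U_0=\Phi(\theta^0)$. Iteration $k$ of stage $j$ follows (5.1) and does the following.

1. Compute the quantity $Q_k$ of Lemma 3.3 for the segment $[y_k,x_k]$, with
$$m_k=\Big\lceil\frac{\sigma_jh_k}{4(1-\alpha)}+\frac12\Big\rceil .$$
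This takes $m_k+1$ gradients, including $g_k$. Set $U_k=U_{k-1}-\frac12\|g_{k-1}\|^2+Q_k$.

2. If $k=n$, output $x_n$. Otherwise consider the test
$$U_k-\tfrac12\|g_k\|^2+\tfrac12\|x_{k+1}-y_{k+1}\|^2\le\Phi(\theta^0). \tag{5.10}$$
If it fails, or if $k$ ends the stage, request $\Phi(x_k)$ and reset $U_k$ to that value.

3. Stop and output $x_k$ if (5.10) fails after a reset, or if a required request would exceed the allowance $V$.

*Capture.* For every $\Phi\in\mathcal S_1$, Lemma 3.3(a) and induction give $U_k\ge\Phi(x_k)$. Thus (5.10) implies $\phi(x_{k+1};x_k)\le\Phi(\theta^0)$. The test holds automatically for $k=0$, because $\beta_1\le1$. By Lemma 3.1, every evaluation point and the output lie in $\mathcal B$, and the algorithm is capturing.

*Cost requests under (C).* Let $\lambda_k=U_k-\Phi(x_k)$. Our choice of $m_k$ gives $4m_k-2\ge\sigma_j/(1-\beta_k)$. Using Lemma 3.3(b) and $\beta_k^2\le(1+\beta_k)/2$, we find that, before any reset at iteration $k$,

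$$\lambda_k-\lambda_{k-1}\le S_k+\frac{\beta_k^2\|v_k\|^2}{4m_k-2}\le S_k+\frac{\kappa_k}{\sigma_j}\le\frac{e_k-e_{k-1}}{\sigma_j}. \tag{5.11}$$

The test (5.10) says $\lambda_k\le H_0-H_{k+1}$. By (5.3), it can fail only if $\lambda_k>e_k$. It therefore never fails after a reset, and by (5.11) it never fails in stage $0$.

A non-empty stage $j\ge1$ is preceded by a reset at $k_j$, which we charge to that stage. Suppose the test fails at an iteration $k$ of the stage, and the last reset was at $i\ge k_j$. Then $(e_k-e_i)/\sigma_j>e_k$, that is, $e_i<(1-\sigma_j)e_k$. If there were $w_j$ failures in the stage, we would have

$$e_{k_j}<(1-\sigma_j)^{w_j}e_{k_{j+1}}=(q_j-6\delta)\,e_{k_{j+1}}. \tag{5.12}$$

However, $k_{j+1}>K$. Its minimality and Lemma 5.1(a) give $t_{k_{j+1}}\le\tau_{j+1}/(1-\delta)$. Hence $t_{k_j}/t_{k_{j+1}}\ge q_j-\delta$, and (5.12) contradicts Lemma 5.1(b).

So stage $j$ needs at most $w_j$ requests, and the algorithm reaches $x_n$. By Lemma 5.1(c), its error is at most $(1+30\delta)R^2/(4\tau)$.

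*Gradient evaluations.* Both $k$ and $h_k$ are $O_\delta(\sqrt{t_k})$. Summing $m_k+1$ over the stages bounds the number of gradients by

$$\frac{\Gamma}{1-\alpha}+O_\delta\Big(\sum_{j=0}^J\sqrt{\tau_{j+1}}\Big),\qquad\text{where }\Gamma=\frac14\sum_{j=0}^J\sigma_j(\tau_{j+1}-\tau_j). \tag{5.13}$$

*The schedule for large $V$.* Fix $q\in(\frac12,1)$ and take all $q_j=q$, with

$$J=\Big\lceil\frac{2\log V}{\log(1/q)}\Big\rceil,\qquad w_j=\big\lceil(V-J)(1-\sqrt q)\,q^{(J-j)/2}\big\rceil .$$

For large $V$ these are positive integers with sum at most $V$. We have $\tau_{j+1}=q^{J-j}\tau$, $\tau_1\le\tau/V^2$, and $\sigma_j\le-\log(q-6\delta)/w_j$. Summing a geometric series gives

$$\Gamma\le\frac\tau{4V^2}+\frac\tau{V-J}\cdot\frac{-(1-q)\log(q-6\delta)}{4(1-\sqrt q)^2}.$$

At $\delta=0$, the last fraction tends to $1$ as $q\to1$. Also $J=O(\log V)$ and $Va_V\to1$. We can therefore fix $q$, and then $V_0$, so that $\Gamma\le(1+\varepsilon/2)a_V\tau$ for all $V>V_0$ and all sufficiently small $\delta$.

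*The schedule for $V\le V_0$.* Take $J=V$, $w_j=1$ and $q_j=1-2a_{j-1}$. Then $\sigma_j=1-q_j+6\delta$ for $j\ge1$. The equality case of Lemma 3.2 gives $\Gamma\le(a_V+\frac32\delta)\tau$. This is at most $(1+\varepsilon/2)a_V\tau$ once $\delta\le\varepsilon a_{V_0}/3$.

For both schedules, $\sum_j\sqrt{\tau_{j+1}}=O_\varepsilon(\sqrt\tau)$. Choosing $\delta$ small enough in terms of $\varepsilon$ completes the proof. □

**Theorem 5.3 (Gradients versus cost values)**

(a) Uniformly as $(V+1)/N\to0$,
$$\mathcal E(N,V)=(1+o(1))\,\frac{a_V}{4N}.$$

(b) There are universal constants $c_1,c_2>0$ such that, for all $0\le V<N$,
$$\frac{c_1}{N(V+1)}\le\mathcal E(N,V)\le\frac{c_2}{N(V+1)}.$$
The same bounds hold for the best risk of output-capturing algorithms.

The algorithms giving the upper bounds achieve them on every $\Phi\in\mathcal S_1$ satisfying (C).

*Proof.* The lower bounds follow from Theorems 4.1 and 4.3.

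For the upper bound in (a), apply Proposition 5.2 with $\tau=N/((1+2\varepsilon)a_V)$. By Lemma 3.2, $\sqrt\tau\le2\sqrt{N(V+1)}$. So the number of gradients is at most $N$ when $(V+1)/N$ is small enough. The risk is at most $(1+\varepsilon)(1+2\varepsilon)a_V/(4N)$, and $\varepsilon$ is arbitrary.

For (b), take $\varepsilon=\frac12$ and $\tau=cN(V+1)$. If $\tau\ge1$, the number of gradients is at most $(\frac32c+C\sqrt c)N$, which is at most $N$ for a small universal $c$. If $\tau<1$, output $\theta^0$. In both cases the risk is at most $1/(2\tau)$. □

## 6 Capture at the Optimal Rate

Let $s_0=1$, and let $s_{k+1}>0$ satisfy $s_{k+1}^2-s_{k+1}=s_k^2$. Then $s_k^2=s_0+\dots+s_k$. Starting from $z_0=\theta^0$, OGM is

$$y_{k+1}=x_k-g_k,\qquad z_{k+1}=z_k-2s_kg_k,\qquad x_{k+1}=y_{k+1}+\frac{z_{k+1}-y_{k+1}}{s_{k+1}} .$$

In the last step, $s_N$ is replaced by $\tilde s_N=\frac12\big(1+\sqrt{1+8s_{N-1}^2}\big)\ge s_N$.

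We use two published results. Kim and Fessler [4] proved that the output $x_N$ has risk at most $1/(2\tilde s_N^2)$. Drori [5] proved that, in sufficiently high dimension, no deterministic algorithm that evaluates the cost and gradient at $N$ points has smaller risk.

**Proposition 6.1 (OGM passes the majorant test)** If $\Phi\in\mathcal S_1$ is convex on $\mathbb R^p$, then the OGM iterates satisfy $\phi(x_{k+1};x_k)\le\Phi(\theta^0)$ for $0\le k<N$.

*Proof.* Smooth convex functions satisfy $\Phi(x_i)\ge\Phi(x_j)+\langle g_j,x_i-x_j\rangle+\frac12\|g_i-g_j\|^2$ [13, Theorem 2.1.5]. In our notation this reads

$$\Phi_i^+\ge\Phi_j^++\langle g_j,y_{i+1}-y_{j+1}\rangle. \tag{6.1}$$

Put $\zeta_i=z_i-y_i$. We first apply the known potential argument for OGM [14], with the current point $u=y_{k+1}$ in place of a minimizer. Let $A_i=\Phi_i^+-\Phi_k^+$ and $s_{-1}=A_{-1}=0$. For $0\le i\le k$, (6.1) and $s_ix_i=(s_i-1)y_i+z_i$ give

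$$\begin{aligned}
s_i^2A_i-s_{i-1}^2A_{i-1}&\le\big\langle g_i,\ (s_i^2-s_i)v_{i+1}+s_i(y_{i+1}-u)\big\rangle\\
&=s_i\langle g_i,\ z_i-s_ig_i-u\rangle\\
&=\tfrac14\big(\|z_i-u\|^2-\|z_{i+1}-u\|^2\big).
\end{aligned}$$

Summing and using $A_k=0$, we get

$$\|\zeta_{k+1}\|\le\|y_{k+1}-y_0\|. \tag{6.2}$$

Next, the iteration gives $g_i=\zeta_i/s_i-v_{i+1}$ and $\zeta_{i+1}=(2s_i-1)v_{i+1}-\zeta_i$. For $1\le i\le k$, (6.1) therefore yields

$$\Phi_{i-1}^+-\Phi_i^+\ge-\langle g_i,v_{i+1}\rangle=\frac{\|v_{i+1}\|^2}{2s_i}+\frac{\|\zeta_{i+1}\|^2-\|\zeta_i\|^2}{2s_i(2s_i-1)} .$$

The denominators of the last terms increase and are at least $6$. By summation by parts, these terms add up to at least $-\|\zeta_1\|^2/6$. Now $\zeta_1=v_1$ and $\Phi(\theta^0)-\Phi_0^+=\frac12\|v_1\|^2$. Hence, by the Cauchy–Schwarz inequality,

$$\Phi(\theta^0)-\Phi_k^+\ge\frac{\|v_1\|^2}3+\sum_{i=1}^k\frac{\|v_{i+1}\|^2}{2s_i}\ge\frac{\|y_{k+1}-y_0\|^2}{2s_k^2+1}.$$

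By (6.2) and $2s_k^2+1\le2s_{k+1}^2$, the right side is at least $\frac12\|x_{k+1}-y_{k+1}\|^2$. The claim follows from (3.1). □

**Theorem 6.2 (No loss with one cost value per step)** For every $N\ge1$,

$$\mathcal E(N,N-1)=\frac1{2\tilde s_N^2}.$$

*Proof.* Run OGM, requesting the cost at $x_1,\dots,x_{N-1}$. Before moving to $x_{k+1}$, check that $\phi(x_{k+1};x_k)\le\Phi(\theta^0)$. If the check fails, stop and output $x_k$.

This algorithm is capturing by Lemma 3.1. By Proposition 6.1, it coincides with OGM on convex costs. The upper bound is then that of [4], and the lower bound is that of [5]. □

## 7 Summary

For deterministic algorithms on smooth unconstrained problems, capture by the initial basin makes cost values a resource in their own right. The optimal error on convex costs is governed by the product $N(V+1)$. When cost values are scarce, the leading constant is given by the recursion $a_{V+1}=a_V(1-a_V)$. When one is available at every step, capture is compatible with the exact optimal rate.

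Several questions remain. For $V$ proportional to $N$ but below $N-1$, we have determined only the order of $\mathcal E(N,V)$. In particular, we do not know the least $V$ for which the OGM rate is attainable. We have also not treated constraints, or randomized algorithms that may leave the basin with small probability.

## References

[1] M. W. Jacobson and J. A. Fessler. An expanded theoretical treatment of iteration-dependent majorize-minimize algorithms. *IEEE Trans. Image Process.* 16, 2007.

[2] Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.* 145, 2014.

[3] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.* 27, 1983.

[4] D. Kim and J. A. Fessler. Optimized first-order methods for smooth convex minimization. *Math. Program.* 159, 2016.

[5] Y. Drori. The exact information-based complexity of smooth convex minimization. *J. Complexity* 39, 2017.

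[6] A. Beck and M. Teboulle. Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems. *IEEE Trans. Image Process.* 18, 2009.

[7] B. O'Donoghue and E. Candès. Adaptive restart for accelerated gradient schemes. *Found. Comput. Math.* 15, 2015.

[8] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. *Proc. ICML*, 2017.

[9] R. Dixit, M. Gürbüzbalaban and W. U. Bajwa. Accelerated gradient methods for nonconvex optimization: escape trajectories from strict saddle points and convergence to local minima. arXiv:2307.07030, 2023.

[10] J. F. Traub, G. W. Wasilkowski and H. Woźniakowski. *Information-Based Complexity.* Academic Press, 1988.

[11] A. Chambolle and C. Dossal. On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". *J. Optim. Theory Appl.* 166, 2015.

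[12] W. Su, S. Boyd and E. Candès. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *J. Mach. Learn. Res.* 17, 2016.

[13] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[14] C. Park, J. Park and E. K. Ryu. Factor-$\sqrt2$ acceleration of accelerated gradient methods. *Appl. Math. Optim.* 88, 2023.
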